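# When Is a Bayesian Nonparametric Combination of Predictive Distributions Calibrated?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which Dirichlet process mixtures of combination formulas produce calibrated forecasts when the experts' predictions vary over time and no model is assumed correct. Consider a mixture prior that nests the linear pool and satisfies a mild positivity condition. Its probability integral transforms are asymptotically uniform for every stationary ergodic process at finite Kullback–Leibler divergence from the pool if and only if the prior supports every monotone formula. In that case the posterior predictive also attains the best logarithmic score of any such formula. The infinite beta mixture of Bassetti, Casarin and Ravazzolo does not satisfy this condition, and its failure can take any form. With i.i.d. data and two ideal Gaussian experts, the long-run distribution of its probability integral transforms can be arbitrarily close to any prescribed law on the unit interval. Iterating their construction three times, or twice for two experts, gives a prior that satisfies the condition.

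## 1 Introduction

A forecaster who receives predictive distributions from several experts must merge them into one. A basic requirement on the result is probabilistic calibration: the forecast cumulative distribution function (cdf) evaluated at the outcome, called the probability integral transform (PIT), should be uniformly distributed (Dawid, 1984; Gneiting et al., 2007). Linear pooling destroys this property even when every expert has it (Hora, 2004). Ranjan and Gneiting (2010) and Gneiting and Ranjan (2013) therefore pass the linear pool through a beta cdf, which can correct the variance of the PIT.

Bassetti et al. (2018) aim at the whole PIT distribution. Their model, BM$_\infty$, is a Dirichlet process mixture of beta transformed linear pools, in which combination and calibration are learned from one likelihood. They prove weak posterior consistency in two settings. In the first, the observations are i.i.d. and each expert issues the same forecast at all times. In the second, the observations are Markovian and the true transition density belongs to the model. Neither covers the usual situation in applications, where forecasts change with time and the truth lies outside the model.

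Other work does not settle this case. The theory of misspecified posteriors (Berk, 1966; Kleijn and van der Vaart, 2006; Shalizi, 2009) gives conditions for concentration near the best Kullback–Leibler approximation, but does not say whether that approximation is calibrated. A separate correction can be applied after the forecast has been formed (Kuleshov et al., 2018; Wu and Griffin, 2026), but this leaves open whether the joint Bayesian procedure works.

In this paper we answer the question for Dirichlet process mixtures with an arbitrary kernel. Uniformity of the PITs is a one-dimensional requirement, so one might expect a flexible one-dimensional distortion to be enough. We show that a mixture prior can guarantee it only by supporting every monotone function of the $M$ experts' cdfs. This condition is also sufficient, with no mixing or smoothness assumption on the data. Hence a mixture prior that is always calibrated is also always optimal in logarithmic score. We then show that BM$_\infty$ can produce approximately any PIT histogram, and that a layered version of it is calibrated.

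Section 2 defines the combination formulas and Section 3 the priors. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Monotone calibration and combination

Let $\mathcal Y\subset\mathbb R$ be an open interval. A *panel* is a vector $\mathbf F=(F_1,\dots,F_M)$ of cdfs on $\mathcal Y$ with continuous, strictly positive densities $f_1,\dots,f_M$. We write $\bar f=M^{-1}\sum_m f_m$ and, for $u\in[0,1]^M$, $\bar u=M^{-1}\sum_m u_m$. Inequalities and monotonicity in $\mathbb R^M$ are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $\Delta_M$ is the unit simplex.

A *formula* is a continuous nondecreasing function $A:[0,1]^M\to[0,1]$, with $A(\mathbf 0)=0$ and $A(\mathbf 1)=1$, such that the combined cdf $A\circ\mathbf F$ is absolutely continuous for every panel. Its density is
$$q_A(y|\mathbf F)=\frac{d}{dy}A(\mathbf F(y)).\tag{1}$$
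We denote the set of formulas by $\mathcal C$. A formula, or a cdf on $[0,1]$, is *smooth* if it is $C^\infty$ up to the boundary.

Examples are the linear pools $\omega\cdot u$, with $\omega\in\Delta_M$, and the beta mixtures
$$A(u)=\sum_k w_k\,B_{\alpha_k,\beta_k}(\omega_k\cdot u),\tag{2}$$
where $B_{\alpha,\beta}$ is the beta cdf.

The best way of combining the experts need not be continuous. We therefore also use the larger class $\mathcal M$ of all right-continuous nondecreasing functions from $(0,1)^M$ to $[0,1]$. For $A\in\mathcal M$, (1) defines a sub-probability density for almost every $y$.

A *design* is a probability law $\lambda$ on panels. We put
$$\|r\|_\lambda=\iint|r(y|\mathbf F)|\,dy\,\lambda(d\mathbf F),\qquad d_\lambda(A,B)=\|q_A-q_B\|_\lambda .$$

## 3 Bayesian inference

At time $t$ the forecaster receives a panel $\mathbf F_t=(F_{1t},\dots,F_{Mt})$ and then observes $y_t$. Put $U_t=\mathbf F_t(y_t)$. Given a prior $\Pi$ on $\mathcal C$, let $\hat A_t$ be the posterior mean of $A$ under the likelihood $\prod_{s=1}^{t-1}q_A(y_s|\mathbf F_s)$. The posterior predictive cdf is $\hat A_t\circ\mathbf F_t$, and its PIT is
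$$Z_t=\hat A_t(U_t).$$
We say that $\Pi$ is *calibrated* for a process if, almost surely, the empirical distribution of $Z_1,\dots,Z_T$ converges weakly to the uniform law on $[0,1]$.

### 3.1 Mixture priors

A *mixture prior* is the law of
$$A=\sum_{k\ge1}w_kK_k,\tag{3}$$
where the atoms $K_k$ are i.i.d. formulas with an arbitrary law $G_0$. The weights are independent of the atoms and are the stick-breaking weights of a Dirichlet process (Sethuraman, 1994), with fixed or random concentration. The support of the prior is
$$\mathcal S_\lambda=\{B\in\mathcal C:\ \Pi(A:d_\lambda(A,B)<\varepsilon)>0\text{ for all }\varepsilon>0\}.$$
We use two conditions.

**(P1)** For some $c>0$, $G_0$ gives positive probability to the formulas $K$ for which $K-c\bar u$ is nondecreasing.

**(P2)** Each expert, that is, each formula $u\mapsto u_m$, belongs to $\mathcal S_\lambda$.

The first keeps the predictive density positive. The second says that the model nests the linear pool.

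### 3.2 Layered beta mixtures

Let $\Pi_0$ be the law of a linear pool with Dirichlet weights. For $L\ge1$, let $\Pi_L$ be the mixture prior with atoms
$$K_k=B_{\alpha_k,\beta_k}\circ A_k,\qquad A_k\sim\Pi_{L-1},$$
where $(\alpha_k,\beta_k)$ is independent of $A_k$ and has full support in $(0,\infty)^2$. Then $\Pi_1$ is the BM$_\infty$ prior on the formulas (2). Each further layer applies the same construction to the output of the previous one.

## 4 Posterior calibration

### 4.1 Results for stationary ergodic observations

We call a process $(\mathbf F_t,y_t)_{t\in\mathbb Z}$ *admissible* if it is stationary and ergodic, $y_t$ has a conditional density $p_t$ given $\mathcal G_t=\sigma(\mathbf F_s,y_{s-1}:s\le t)$, and
$$E\,KL(p_0,\bar f_0)<\infty,\tag{4}$$
where $KL(p,q)=\int p\log(p/q)$. Its design is the law of $\mathbf F_0$. Condition (4) is the time series analogue of the Kullback–Leibler condition in the i.i.d. theorem of Bassetti et al. (2018).

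The logarithmic loss of the posterior predictive, the risk of a fixed rule and the optimal risk are
$$\ell_t=\log\frac{p_t(y_t)}{q_{\hat A_t}(y_t|\mathbf F_t)},\qquad D(A)=E\,KL\big(p_0,q_A(\cdot|\mathbf F_0)\big),\qquad D^*=\inf_{A\in\mathcal M}D(A).$$
In general $D^*>0$, because the truth need not be given by any formula.

**Theorem 4.1.** *Let $\lambda$ be a design and $\Pi$ a mixture prior satisfying (P1) and (P2). The following are equivalent.*

*(a) $\Pi$ is calibrated for every admissible process with design $\lambda$.*

*(b) For every smooth formula $B$, $\Pi$ is calibrated for the i.i.d. process in which $\mathbf F_t\sim\lambda$ and $y_t$ has conditional cdf $B\circ\mathbf F_t$.*

*(c) $\mathcal S_\lambda=\mathcal C$.*

*(d) For every admissible process with design $\lambda$, $T^{-1}\sum_{t\le T}\ell_t\to D^*$ almost surely.*

*When these hold, each admissible process with design $\lambda$ has a minimizer $A^*\in\mathcal M$ of $D$ such that $A^*(U_0)$ is uniform and $T^{-1}\sum_{t\le T}|Z_t-A^*(U_t)|\to0$ almost surely.*

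The next result applies this criterion to beta mixtures. We call a design *rich* if $\mathbf F(Y)$ has full support in $[0,1]^M$ when $\mathbf F\sim\lambda$ and $Y$ has conditional density $\bar f$. For instance, the experts $\mathcal N(\mu_m,1)$ give a rich design whenever $(\mu_1,\dots,\mu_M)$ has a positive density on $\mathbb R^M$.

**Theorem 4.2.** *Every $\Pi_L$ with $L\ge1$ satisfies (P1) and (P2) for every design.*

*(i) If $L\ge\min(M,3)$, then for every admissible process $\Pi_L$ is calibrated and its average logarithmic loss converges almost surely to $D^*$.*

*(ii) If $M\ge2$, then for every rich design BM$_\infty$ fails all of (a)–(d).*

The proofs are given in Supplementary Materials S2.

**Example 4.1** (Rolling-window forecasts). Let $(y_t)$ be stationary and ergodic, with finite variance and a uniformly bounded conditional density given its past. Let the panel be a fixed measurable function of that past, as happens when models are refitted on a rolling window. Suppose that one expert is $\mathcal N(\mu_t,\sigma_t^2)$, where $E\mu_0^2<\infty$, $\sigma_0$ is bounded away from zero and $E\log\sigma_0<\infty$. Then
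$$\log\frac{p_0(y_0)}{\bar f_0(y_0)}\le C+\log\sigma_0+\frac{(y_0-\mu_0)^2}{2\sigma_0^2},$$
so (4) holds. Hence $\Pi_3$ is calibrated, however badly the experts are specified and however long the memory of the process.

**Example 4.2** (Constant forecasts). If $\lambda$ is a point mass, every cdf with a density is a distortion of the equally weighted pool. Beta mixtures are dense in $L^1$ among densities on $[0,1]$, so (c) already holds for $\Pi_1$. This is why the obstruction does not appear in the i.i.d. theorem of Bassetti et al. (2018).

### 4.2 Results for ideal experts

Theorem 4.2 does not say how large the calibration error of BM$_\infty$ can be, or whether good experts remove it. An expert is *ideal* if its forecast is the true conditional law of the outcome given its own information (Gneiting and Ranjan, 2013). Ideal experts have exactly uniform PITs. Let $W_1$ denote the Wasserstein distance.

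**Theorem 4.3.** *Let $\Lambda$ be any probability law on $[0,1]$ and let $\varepsilon>0$. There is an admissible i.i.d. process with two experts $F_{mt}=\mathcal N(\mu_{mt},1)$ such that*
$$y_t\mid\mu_{mt}\sim\mathcal N(\mu_{mt},1),\qquad m=1,2,$$
*and the PITs of BM$_\infty$ satisfy*
$$\limsup_{T\to\infty}W_1\Big(\frac1T\sum_{t=1}^T\delta_{Z_t},\,\Lambda\Big)\le\varepsilon\qquad\text{almost surely.}$$
*The process does not depend on the hyperparameters of the prior.*

The proof is given in Supplementary Materials S3. The construction places $U_t$ near finitely many lines in the unit square, so that the likelihood puts one sharp mixture component on each line. The density at an observation then depends essentially on its own line only. The PIT, in contrast, is approximately the total weight of the lines that pass below the observation, and this can be prescribed freely.

**Example 4.3** (Value at risk). Take $\Lambda=\delta_0$ and $\varepsilon$ small. The outcome falls below each expert's 1% quantile 1% of the time. In the long run it falls below the 1% quantile of BM$_\infty$ more than 99% of the time. On the same data $\Pi_2$ is calibrated.

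## 5 Discussion

For mixture priors that nest the linear pool, guaranteed calibration, full support and guaranteed optimality of the logarithmic score are the same property. The reason is that the support of a mixture prior is closed under averaging, while calibration forces it to be closed under distortion. Starting from the experts, these two operations generate every monotone formula. A single round of distorting and averaging, as in BM$_\infty$, does not.

The results concern the long-run distribution of the PITs. They give no rates and do not assert that the PITs are independent. The processes in Theorem 4.3 are extreme, and the error on a particular data set may be small.

Convexity of the support is used in the necessity proof. The model in which all components of (2) share one weight vector is not of the form (3), so Theorem 4.1 does not apply to it. Whether such a prior can be calibrated for every admissible process is left open.

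---

# Supplementary Materials

## S1 Auxiliary results

Give $\mathcal M$ the metric of $L^1((0,1)^M)$. It is convex, and it is compact by Helly's selection theorem. Convergence in $\mathcal M$ implies pointwise convergence at the continuity points of the limit. Probability spaces are completed, so that suprema and infima over Borel subsets of $\mathcal M$ are measurable.

Every coordinate of $\mathbf F(y)$ is continuous and strictly increasing. Hence $A\in\mathcal M$ is continuous at $\mathbf F(y)$ whenever $A\circ\mathbf F$ is continuous at $y$, which holds for all but countably many $y$. In particular, for an admissible process,
$$\text{each fixed }A\in\mathcal M\text{ is almost surely continuous at }U_0.\tag{S1}$$

Let $Q_{A,\mathbf F}$ be the probability measure on the closure of $\mathcal Y$ in $[-\infty,\infty]$ whose cdf on $\mathcal Y$ is $A\circ\mathbf F$. Its absolutely continuous part has density $q_A(\cdot|\mathbf F)$. By the previous paragraph, the affine map $A\mapsto Q_{A,\mathbf F}$ is weakly continuous.

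For $0<s<1$, the Rényi divergence of order $1-s$ is
$$R_s(p,Q)=-s^{-1}\log\int p^{1-s}q^s,$$
where $q$ is the density of the absolutely continuous part of $Q$. It is nonnegative and increases to $KL(p,q)$ as $s\downarrow0$. Both divergences are lower semicontinuous in $Q$ under weak convergence (van Erven and Harremoës, 2014). By Fatou's lemma, the convex function $D$ is lower semicontinuous on $\mathcal M$. It therefore attains its minimum $D^*\le D(\bar u)<\infty$.

For $\mathcal V\subset\mathcal M$ put
$$I_T(\mathcal V)=\int_{\mathcal V}\prod_{t=1}^T\frac{q_A(y_t|\mathbf F_t)}{p_t(y_t)}\,\Pi(dA).$$
The variable $I_T(\mathcal M)$ has mean at most one and is positive under (P1). Thus the posterior is well defined, and $\sum_{t\le T}\ell_t=-\log I_T(\mathcal M)$ almost surely.

The first lemma adapts the Kullback–Leibler support argument of Schwartz (1965).

**Lemma S1.** *Let $\Pi$ be a mixture prior satisfying (P1), and consider an admissible process with design $\lambda$.*

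*(i) $\mathcal S_\lambda$ is convex and $d_\lambda$-closed in $\mathcal C$, and $\hat A_t\in\mathcal S_\lambda$ almost surely.*

*(ii) If $A\in\mathcal M$ and $\inf_{B\in\mathcal S_\lambda}\|(q_A-q_B)_+\|_\lambda=0$, then*
$$\limsup_T\frac1T\sum_{t\le T}\ell_t\le D(A)\ \text{ a.s.},\qquad \limsup_T\frac1T\sum_{t\le T}E\ell_t\le D(A).$$

*Proof.* (i) The pseudometric $d_\lambda$ is separable, so almost surely all atoms lie in the $d_\lambda$-support $\mathcal K$ of $G_0$. Hence $\Pi$ is concentrated on the closed convex hull of $\mathcal K$. Conversely, take a finite convex combination $\sum_{k\le n}a_kK_k^0$ of elements of $\mathcal K$. With positive probability, the first $n$ weights and atoms are as close as we wish to $a_k$ and $K_k^0$. Thus $\mathcal S_\lambda$ is exactly that closed convex hull. The posterior is also concentrated on it, so the posterior mean belongs to it.

(ii) Assume $D(A)<\infty$ and fix $\eta\in(0,1/2)$. Let $\mathcal E_j$ be the set of formulas $B$ with
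$$q_B\ge\eta c\bar f,\qquad\big\|\big((1-2\eta)q_A-q_B\big)_+\big\|_\lambda<2/j .$$
To see that $\Pi(\mathcal E_j)>0$, choose a convex combination as above with $\|(q_A-\sum_k a_kq_{K_k^0})_+\|_\lambda<1/j$. It then suffices that $w_k>(1-2\eta)a_k$ and $d_\lambda(K_k,K_k^0)<1/j$ for $k\le n$, that $w_{n+1}>\eta$, and that $K_{n+1}$ is as in (P1).

For any sequence $B_j\in\mathcal E_j$, the function $((1-2\eta)q_A-q_{B_j})_+$ evaluated at $(\mathbf F_0,y_0)$ tends to zero in probability. Moreover $\log(p_0/q_{B_j})\le\log(p_0/\bar f_0)-\log(\eta c)$, which is integrable by (4). The reverse Fatou lemma gives
$$\limsup_jD(B_j)\le D(A)-\log(1-2\eta).$$
So, given $\varepsilon>0$, we can choose $\eta$ and $j$ such that $D\le D(A)+\varepsilon$ on $\mathcal E_j$. By Jensen's inequality,
$$\sum_{t\le T}\ell_t\le-\log\Pi(\mathcal E_j)+\sum_{t\le T}\int\log\frac{p_t(y_t)}{q_B(y_t|\mathbf F_t)}\,\Pi(dB|\mathcal E_j).$$
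The summands are stationary, ergodic and integrable, with mean at most $D(A)+\varepsilon$. Both claims follow. ∎

Let $\mathcal C_0$ be the set of linear pools. Let $\mathcal C_L$ be the set of finite convex combinations of formulas $g\circ A$, where $A\in\mathcal C_{L-1}$ and $g$ is a smooth cdf on $[0,1]$.

Approximation of monotone functions by monotone networks with $M$ hidden layers is due to Daniels and Velikova (2010), and with three hidden layers to Mikulincer and Reichman (2022), whose orthant construction we use. We need in addition to approximate the derivatives of an arbitrary, possibly discontinuous, monotone function along the curves $y\mapsto\mathbf F(y)$.

**Lemma S2.** *Let $L\ge\min(M,3)$. For every design $\lambda$ and every $A\in\mathcal M$,*
$$\inf_{B\in\mathcal C_L}\|(q_A-q_B)_+\|_\lambda=0 .$$
*In particular, $\mathcal C_L$ is $d_\lambda$-dense in $\mathcal C$.*

*Proof.* Let $\mathcal D$ be the closure in $L^1(\lambda\otimes dy)$ of the convex set $\{r:r\le q_B\text{ for some }B\in\mathcal C_L\}$. It suffices to show that $q_A\in\mathcal D$.

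Extend $A$ to $\mathbb R^M$ by $A(u)=\sup\{A(v):v\in(0,1)^M,\ v\le u\}$, with $\sup\emptyset=0$. Let $\rho$ be a smooth density supported in $[-1,1]^M$. For $0<\varepsilon<1$ put $\rho_\varepsilon=\varepsilon^{-M}\rho(\cdot/\varepsilon)$, $A_\varepsilon=A*\rho_\varepsilon$ and $q_\varepsilon=q_{A_\varepsilon}$.

*Step 1: $q_\varepsilon\in\mathcal D$.* Let $\mathcal N_0$ be the set of linear functions on $\mathbb R^M$ with nonnegative coefficients. Let $\mathcal N_L$ be the set of finite sums $\sum_k g_k\circ N_k$, with $N_k\in\mathcal N_{L-1}$ and $g_k:\mathbb R\to\mathbb R$ smooth and nondecreasing. For $L\ge1$ this is a translation-invariant convex cone.

By induction and rescaling, each $N\in\mathcal N_L$ agrees on the unit cube with $N(\mathbf 0)+(N(\mathbf 1)-N(\mathbf 0))B$ for some $B\in\mathcal C_L$. Hence $q_N\in\mathcal D$ whenever $0\le N\le1$.

On $[-1,2]^M$, $A$ is an $L^1$ limit of averages of indicators of its upper level sets. Each such set is approximated in measure by a finite union of orthants $\{u:u_m>a^j_m\text{ for all }m\}$, $j\le J$. With $\sigma=1_{(0,\infty)}$, the indicator of this union is
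$$\sigma\Big(\sum_{j}\sigma\Big(\sum_m\sigma(u_m-a^j_m)-M+\tfrac12\Big)-\tfrac12\Big).$$
For $M=1$ one threshold suffices. For $M=2$, discard redundant orthants and order the others so that $a_1^j$ increases and $a_2^j$ decreases. The sets $\{j:u_1>a^j_1\}$ and $\{j:u_2>a^j_2\}$ are then an initial and a final segment of $\{1,\dots,J\}$, so the indicator equals
$$\sigma\Big(\sum_j\sigma(u_1-a_1^j)+\sum_j\sigma(u_2-a_2^j)-J-\tfrac12\Big).$$

Smoothing $\sigma$ gives $N_i\in\mathcal N_L$ with $0\le N_i\le1$ and $N_i\to A$ in $L^1([-1,2]^M)$. Then $N_i*\rho_\varepsilon\to A_\varepsilon$ in $C^1([0,1]^M)$. Each $N_i*\rho_\varepsilon$ is in turn a $C^1$ limit of convex combinations of translates of $N_i$. Convergence in $C^1$ implies convergence of the densities (1) in $\|\cdot\|_\lambda$, so $q_\varepsilon\in\mathcal D$.

*Step 2: for every panel and every Borel set $S\subset\mathcal Y$,*
$$\liminf_{\varepsilon\to0}\int_Sq_\varepsilon\,dy\ge\int_Sq_A\,dy.\tag{S2}$$
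Write $Q=Q_{A,\mathbf F}$. By inner regularity we may assume that $S$ is compact and carries no singular mass of $Q$. Take a compact interval $J\subset\mathcal Y$ containing $S$ in its interior.

The densities $f_m$ are bounded above and away from zero near $J$. So there is $a>0$ such that, for $y\in J$ and small $\varepsilon$,
$$\mathbf F(y-a\varepsilon)\le\mathbf F(y)-\varepsilon\mathbf 1,\qquad\mathbf F(y)+\varepsilon\mathbf 1\le\mathbf F(y+a\varepsilon).$$
Since $\int\partial_m\rho=0$, we have $\partial_mA_\varepsilon(u)\le C'\varepsilon^{-1}\{A(u+\varepsilon\mathbf 1)-A(u-\varepsilon\mathbf 1)\}$. Therefore, for some $C\ge1$ independent of $\varepsilon$,
$$q_\varepsilon\le Ck_\varepsilon\ \text{ on }J,\qquad k_\varepsilon(y)=\frac{Q((y-a\varepsilon,y+a\varepsilon])}{2a\varepsilon}.$$

Both $q_\varepsilon\,dy$ and $k_\varepsilon\,dy$ converge vaguely to $Q$ on the interior of $J$. Thus the nonnegative measures $(Ck_\varepsilon-q_\varepsilon)\,dy$ converge vaguely to $(C-1)Q$ there. Since $S$ is compact,
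$$\limsup_{\varepsilon\to0}\int_S(Ck_\varepsilon-q_\varepsilon)\,dy\le(C-1)Q(S)=(C-1)\int_Sq_A\,dy .$$
On the other hand, $k_\varepsilon\to q_A$ almost everywhere, so $\liminf\int_Sk_\varepsilon\ge\int_Sq_A$. Subtracting gives (S2).

*Step 3: conclusion.* If $q_A\notin\mathcal D$, the Hahn–Banach theorem gives a bounded function $\chi(y,\mathbf F)$ with
$$\iint\chi\,q_A\,dy\,d\lambda>\sup_{r\in\mathcal D}\iint\chi\,r\,dy\,d\lambda .$$
The set $\mathcal D$ is stable under subtraction of nonnegative integrable functions, so $\chi\ge0$ almost everywhere. Apply (S2) to the sets $\{y:\chi(y,\mathbf F)>z\}$ and use Fatou's lemma in $(z,\mathbf F)$. This gives $\liminf\iint\chi q_\varepsilon\ge\iint\chi q_A$, contradicting Step 1.

The last assertion follows because $d_\lambda(A,B)=2\|(q_A-q_B)_+\|_\lambda$ for $A,B\in\mathcal C$. ∎

The next lemma combines the compactness argument of Wald (1949) with the restricted predictive densities of Walker (2004).

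**Lemma S3.** *Let $\Pi$ be a mixture prior satisfying (P1), and consider an admissible process.*

*(i) For every nonempty closed $\mathcal V\subset\mathcal M$, $\limsup_TT^{-1}\log I_T(\mathcal V)\le-\min_{\mathcal V}D$ almost surely.*

*(ii) Let $\mathcal R\subset\mathcal M$ be closed and convex with $\Pi(\mathcal R)=1$. If $\limsup_TT^{-1}\sum_{t\le T}\ell_t\le d$ almost surely for a finite constant $d$, then the distance from $\hat A_t$ to $\{A\in\mathcal R:D(A)\le d\}$ tends to zero almost surely.*

*Proof.* (i) Fix $a<\min_{\mathcal V}D$ and $A\in\mathcal V$. By monotone convergence and lower semicontinuity, there are $s\in(0,1)$, $n<\infty$ and an open ball $\mathcal U$ around $A$ such that
$$\xi_t=n\wedge\inf_{B\in\mathcal U}R_s(p_t,Q_{B,\mathbf F_t})$$
has mean greater than $a$.

If $I_{t-1}(\mathcal U)>0$, then $I_t(\mathcal U)/I_{t-1}(\mathcal U)=q_{B_t}(y_t|\mathbf F_t)/p_t(y_t)$, where $B_t$ is the mean of the posterior at time $t-1$ conditioned on $\mathcal U$. Balls are convex, so $B_t\in\mathcal U$. Hence
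$$E\big[I_t(\mathcal U)^s\,\big|\,\mathcal G_t\big]\le e^{-s\xi_t}I_{t-1}(\mathcal U)^s .$$
Thus $I_T(\mathcal U)^s\exp(s\sum_{t\le T}\xi_t)$ is a nonnegative supermartingale, and it is almost surely bounded. The ergodic theorem gives $\limsup T^{-1}\log I_T(\mathcal U)\le-a$. Cover $\mathcal V$ by finitely many such balls and let $a\uparrow\min_{\mathcal V}D$.

(ii) The set $\mathcal V_d=\{A\in\mathcal R:D(A)\le d\}$ is compact and convex, and it is nonempty by (i). Consider the compact set of points of $\mathcal R$ at distance at least $\varepsilon$ from $\mathcal V_d$. If it is nonempty, the minimum of $D$ on it exceeds $d$, so by (i) its posterior probability tends to zero. The distance to $\mathcal V_d$ is a bounded convex function, and Jensen's inequality concludes the proof. ∎

## S2 Proofs of the results of Section 4.1

### Proof of Theorem 4.1

*Verification that (a) implies (b).* A smooth formula satisfies $q_B\le C\bar f$, so the processes in (b) are admissible.

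*Verification that (b) implies (c).* We show that $\mathcal S_\lambda$ is stable under smooth distortions. The method is a Gronwall estimate for the distance to a set, as in the theory of flow-invariant sets (Brezis, 1970). Calibration supplies the tangency condition.

For a smooth formula $B$, write $E_B$ and $D_B$ for the expectation and the risk under the corresponding process in (b), and put
$$\Delta(B)=\inf_{A\in\mathcal S_\lambda}D_B(A).$$
This is finite, because $\bar u\in\mathcal S_\lambda$ by (P2) and convexity.

Let $\chi$ be smooth on $[0,1]$, with $\int_0^1\chi=0$ and $|\chi|,|\chi'|\le C$. For $0<h\le1/(2C)$ put $k(x)=x+h\int_0^x\chi$. We claim that for every $A\in\mathcal C$,
$$D_{k\circ B}(A)\le(1+2Ch)\,D_B(A)+h\,E_B\,\chi(A(U_0))+C^2h^2.\tag{S3}$$

To prove this, fix a panel. Write $A,B$ for the two combined cdfs and $a,b$ for their densities, and assume $KL(b,a)<\infty$. Then
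$$KL\big(k'(B)b,a\big)=KL(b,a)+h\int\chi(B)\,b\log\frac ba+\int_0^1k'\log k' .$$
The last term is at most $\int_0^1(k'-1)^2\le C^2h^2$. Since $\int\chi(A)a=\int\chi(B)b=0$,
$$\int\chi(B)\,b\log\frac ba=\int\chi(B)\Big(b\log\frac ba-b+a\Big)+\int\big(\chi(A)-\chi(B)\big)(a-b)+\int\chi(A)\,b .$$
The function $b\log(b/a)-b+a$ is nonnegative, so the first term on the right is at most $C\,KL(b,a)$. Since $|A-B|\le\frac12\|a-b\|_1$, the second is at most $\frac C2\|a-b\|_1^2$, which is at most $C\,KL(b,a)$ by Pinsker's inequality. Integrating over $\lambda$ gives (S3).

Now run the Bayesian procedure on the i.i.d. process generated by $B$. Then $\hat A_t$ belongs to $\mathcal S_\lambda$ and is independent of $(\mathbf F_t,y_t)$. Substituting $A=\hat A_t$ in (S3) and taking expectations gives
$$\Delta(k\circ B)\le(1+2Ch)\,E_B\ell_t+h\,E_B\,\chi(Z_t)+C^2h^2 .$$
Average over $t\le T$ and let $T\to\infty$. By Lemma S1(ii), the averages of $E_B\ell_t$ have upper limit at most $\Delta(B)$. By (b) and bounded convergence, the averages of $E_B\chi(Z_t)$ tend to zero. Hence
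$$\Delta(k\circ B)\le(1+2Ch)\,\Delta(B)+C^2h^2.\tag{S4}$$

Let $A\in\mathcal S_\lambda$ be smooth, and let $g$ be a smooth cdf with $g'>0$ on $[0,1]$. Put $g_\tau=(1-\tau)\,\mathrm{id}+\tau g$ and $B_\tau=g_\tau\circ A$. Then
$$B_{\tau+h}=B_\tau+h\int_0^{B_\tau}\chi_\tau,\qquad\chi_\tau=\big((g-\mathrm{id})\circ g_\tau^{-1}\big)' .$$
Each $\chi_\tau$ has integral zero, and $\chi_\tau$ and $\chi'_\tau$ are bounded by one constant $C$ for all $\tau\in[0,1]$. Starting from $\Delta(B_0)=0$, apply (S4) $n$ times with $h=1/n$. For all large $n$ this gives
$$\Delta(g\circ A)\le C^2e^{2C}/n.$$
So $\Delta(g\circ A)=0$, and Pinsker's inequality gives $g\circ A\in\mathcal S_\lambda$. The restriction $g'>0$ is removed by mixing $g$ with the identity and using closedness.

By (P2) and convexity, $\mathcal C_0\subset\mathcal S_\lambda$. By induction, $\mathcal C_L\subset\mathcal S_\lambda$ for every $L$. Lemma S2 now gives (c).

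*Verification that (c) implies (d).* Apply Lemmas S2 and S1(ii) to a minimizer of $D$ to get $\limsup T^{-1}\sum\ell_t\le D^*$. Lemma S3(i) with $\mathcal V=\mathcal M$ gives $\liminf T^{-1}\sum\ell_t\ge D^*$.

*Verification that (d) implies (a) and the last assertion.* Let $\mathcal M^*$ be the compact convex set of minimizers of $D$. By Lemma S3(ii), $\operatorname{dist}(\hat A_t,\mathcal M^*)\to0$ almost surely.

First, every minimizer has a uniform PIT. This is the familiar fact that a non-uniform PIT allows the logarithmic score to be improved by recalibration (see, e.g., Wu and Griffin, 2026, Section 2). Let $A\in\mathcal M^*$ and let $k$ be as above, with $h$ small and of either sign. Then $k\circ A\in\mathcal M$, and the chain rule gives
$$D(k\circ A)=D^*-E\log\big(1+h\chi(A(U_0))\big).$$
Minimality at $h=0$ forces $E\chi(A(U_0))=0$ for every smooth $\chi$ with integral zero. Hence $A(U_0)$ is uniform.

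Second, all minimizers have the same PIT, by the variance argument of Gneiting and Ranjan (2013). Fix $A^*\in\mathcal M^*$. For $A\in\mathcal M^*$, the variables $A(U_0)$, $A^*(U_0)$ and their average are all uniform. Comparing second moments gives $A=A^*$ almost everywhere for the law $\pi$ of $U_0$.

Third, the exceptional set can be chosen independently of $A$. Almost surely, $\mathbf F_0(y)\in\operatorname{supp}\pi$ for $p_0$-almost every $y$, and $p_0$ charges every interval $(y_0-\delta,y_0)$ and $(y_0,y_0+\delta)$. On this event, for every $\varepsilon>0$, $\pi$ charges the open box between $U_0-\varepsilon\mathbf 1$ and $U_0$, and the open box between $U_0$ and $U_0+\varepsilon\mathbf 1$. For any $A\in\mathcal M^*$, each box therefore contains a point where $A=A^*$. By monotonicity, for small $\varepsilon$,
$$A^*(U_0-\varepsilon\mathbf 1)\le A\le A^*(U_0+\varepsilon\mathbf 1)\quad\text{on a neighbourhood of }U_0 .$$
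Together with (S1) for $A^*$, this shows that almost surely all $A\in\mathcal M^*$ are continuous at $U_0$ and take the value $A^*(U_0)$ there.

Now put
$$e_\varepsilon(u)=\sup\{|B(u)-A^*(u)|:\ B\in\mathcal M,\ \operatorname{dist}(B,\mathcal M^*)\le\varepsilon\}.$$
Every sequence approaching $\mathcal M^*$ has a subsequence converging to a point of $\mathcal M^*$. So the previous paragraph gives $e_\varepsilon(U_0)\downarrow0$ almost surely as $\varepsilon\downarrow0$. By the ergodic theorem, almost surely
$$\limsup_T\frac1T\sum_{t\le T}|Z_t-A^*(U_t)|\le\inf_{\varepsilon>0}E\,e_\varepsilon(U_0)=0 .$$
The sequence $A^*(U_t)$ is stationary and ergodic with uniform marginal, so (a) follows. ∎

### Proof of Theorem 4.2

*Verification of (P1).* Under $\Pi_0$, with positive probability $A-\bar u/2$ is nondecreasing. Beta densities with $\alpha,\beta\in(1/2,1)$ are bounded below by a common positive constant. So the property that $A-c\bar u$ is nondecreasing passes, with a smaller $c$, to $B_{\alpha,\beta}\circ A$. It then passes to any mixture that gives this atom weight at least $1/2$. Induction on $L$ gives (P1).

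*Verification of (P2) and (i).* We show by induction that the support of $\Pi_L$ contains $\mathcal C_L$. This is clear for $L=0$. For a smooth cdf $g$ and an absolutely continuous cdf $\tilde g$ on $[0,1]$,
$$d_\lambda(\tilde g\circ\tilde A,g\circ A)\le\|\tilde g'-g'\|_1+(\|g'\|_\infty+\|g''\|_\infty)\,d_\lambda(\tilde A,A).\tag{S5}$$
Hence, for $A\in\mathcal C_{L-1}$ and positive integers $\alpha,\beta$, the formula $B_{\alpha,\beta}\circ A$ lies in the support of the atoms of $\Pi_L$. By Bernstein's theorem, every continuous density on $[0,1]$ is a uniform limit of mixtures of these beta densities. Lemma S1(i) and (S5) complete the induction. This gives (P2), and (i) follows from Lemma S2 and Theorem 4.1.

*Verification of (ii).* We use the three-point obstruction for shallow monotone networks (Mikulincer and Reichman, 2022). Put $o=\frac12\mathbf 1$ and $o^\pm=o\pm(\frac14,-\frac14,0,\dots,0)$. For every $\omega$ we have $\omega\cdot o\le\max(\omega\cdot o^+,\omega\cdot o^-)$. Hence every formula (2) satisfies
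$$A(o)\le A(o^+)+A(o^-).$$
The formula $B(u)=(u_1u_2)^3$ violates this inequality, since $64/4096>54/4096$.

Suppose that formulas (2) converged to $B$ in $d_\lambda$. For a rich design, a subsequence would converge on a dense subset of the cube. By monotonicity and the continuity of $B$, it would converge at every interior point, which is impossible. So (c) fails, and Theorem 4.1 applies. ∎

## S3 Proof of the result of Section 4.2

**Lemma S4.** *Let $\Lambda$ be a law on $[0,1]$ and $0<\eta<1/10$. There are disjoint compact intervals $I_1,\dots,I_n\subset[\eta,1-\eta]$, as short as we wish and of total length greater than $1-3\eta$, and distinct affine functions $a_1,\dots,a_n$, with the following property. Let $X$ be uniform on $\bigcup_j I_j$, let $k$ be the index with $X\in I_k$, and let $\pi_j=P(k=j)$. Then the law of*
$$R=\sum_j\pi_j\,1\{a_j(X)<a_k(X)\}$$
*is within $\eta$ of $\Lambda$ in $W_1$.*

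*Proof.* Take disjoint compact intervals $J_1<\dots<J_N$ of equal length, called blocks, and scale Lebesgue measure so that each has mass one. Consider a piecewise affine function $a$ on the blocks, with finitely many pieces lying on distinct lines. Give each line the mass of its piece. Let $\varrho(x)$ be the total mass of the lines passing strictly below $(x,a(x))$.

We claim that for any integers $0\le r_1\le\dots\le r_N\le N-1$ and any $\epsilon>0$, there is such a function, with arbitrarily short pieces, for which
$$|\varrho(x)-r_i|\le2\qquad(x\in J_i,\ i\le N)$$
outside a set of mass at most $\epsilon$. This is trivial for $N=1$.

For $N>1$, let $i$ be the last index with $r_i=0$, or $i=1$ if there is none. Give the other blocks the targets $r_j$ for $j<i$ and $r_j-1$ for $j>i$. These are nondecreasing and lie in $[0,N-2]$. Define $a$ on those blocks by induction, with tolerance $\epsilon/2$.

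For all but finitely many $x\in J_i$, the existing lines have distinct heights above $x$. Each has mass at most one, and their total mass is $N-1$. So there is a point above $x$, on none of the lines, such that the mass of the lines below it is within one of $r_i$. The points with this property form an open set $O$. Hence there is a step function $b$ on $J_i$ whose graph stays in a compact subset of $O$, except over a set of mass at most $\epsilon/2$.

Choose a negative slope so steep that every line with this slope through a point of the graph of $b$ passes strictly above the graph of $a$ on the blocks to the left, and strictly below it on the blocks to the right. Cut $J_i$ into very short pieces on which $b$ is constant. On each piece use the line of this slope through the graph of $b$ at the midpoint, perturbed slightly so that all lines are distinct.

If the pieces are short enough, the new graph lies in $O$ outside the exceptional set. The new lines add zero to $\varrho$ on the left blocks, one on the right blocks, and between zero and one on $J_i$. This proves the claim.

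Finally, take $N$ large, blocks in $[\eta,1-\eta]$ of total length greater than $1-3\eta$, and integers $r_i$ such that the empirical law of the $r_i/N$ is close to $\Lambda$. Apply the claim with $\epsilon$ small, and shrink the pieces slightly to make them disjoint and compact. ∎

### Proof of Theorem 4.3

Let $\varphi$ and $\Phi$ be the standard normal density and cdf, applied to vectors coordinatewise. Fix a small $\eta>0$. The letter $C$ denotes absolute constants.

*Step 1: the lines.* With the notation of Lemma S4, put
$$W=\big(X,\ 1-X+\beta a_k(X)\big),\qquad\zeta=\Phi^{-1}(W).$$
Choose $\beta>0$ so small that $W\in[\eta/2,1-\eta/2]^2$, both coordinates of $W$ have densities at most $1/(1-3\eta)$, and all the lines $u_2=1-u_1+\beta a_j(u_1)$ have slopes in $[-2,-1/2]$.

Write the $j$th line as $\omega_j\cdot u=c_j$, with $\theta_j=(\omega_j,c_j)\in\Theta=\Delta_2\times[0,1]$. Then
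$$R=\sum_j\pi_j\,1\{c_j<\omega_j\cdot W\}.$$
We take the intervals short enough that $\max_j\pi_j\le\eta$ and, for suitable constants $s_j>0$,
$$s_k<\omega_k\cdot\varphi(\zeta)<(1+\eta)s_k\tag{S6}$$
for every value of $X$. By uniform continuity, the required length depends only on $\eta$.

*Step 2: the process.* Let $V$ be uniform on $[-1,1]$. Let $Y$ be $\mathcal N(0,\tau^2)$ conditioned on $|Y|\le\tau/\sqrt\eta$, an event of probability at least $1-\eta$. Take $X,V,Y$ independent. For small $\delta>0$, let $\nu_1$ be the law of $(\mu_1,\mu_2,Y)$, where
$$\mu_m=Y-\zeta_m-\delta V .$$
On each $I_j$, the difference $\zeta_1-\zeta_2$ has a positive derivative in $X$. Hence $\nu_1$ has a bounded, compactly supported density.

For all small $\delta$, the variable $\zeta_m+\delta V$ has density at most $\varphi/(1-4\eta)$ and lies in a fixed bounded set. We can therefore fix $\tau$ so large that, for all small $\delta$, the density $\nu_{1m}$ of $(\mu_m,Y)$ satisfies
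$$\nu_{1m}\le\frac{\gamma}{1-6\eta},\qquad\gamma(\mu,y)=\tau^{-1}\varphi(\mu/\tau)\,\varphi(y-\mu).$$

Put $\kappa=7\eta$ and $r_m=\gamma-(1-\kappa)\nu_{1m}$. Then $\eta\gamma\le r_m\le\gamma$, and $r_1,r_2$ have the same $y$-marginal $r(y)$, of total mass $\kappa$. Define the probability densities
$$\nu_2(\mu_1,\mu_2,y)=\frac{r_1(\mu_1,y)\,r_2(\mu_2,y)}{\kappa\,r(y)},\qquad\nu=(1-\kappa)\nu_1+\kappa\nu_2 .$$
Let $(\mu_{1t},\mu_{2t},y_t)$ be i.i.d. with law $\nu$. Both pairs $(\mu_{mt},y_t)$ have density $\gamma$, so both experts are ideal.

Let $\Gamma=\gamma(\mu_1,y)\gamma(\mu_2,y)/\gamma(y)$, where $\gamma(y)$ is the $y$-marginal of $\gamma$. This is a Gaussian density under which $y$ given $(\mu_1,\mu_2)$ has variance at least $1/2$, and hence density at most one. We have
$$\nu_2\le\eta^{-2}\Gamma,\qquad\eta^2\Gamma\le\nu\le C'\Gamma,\tag{S7}$$
for a finite $C'$ depending on the construction. So the conditional density $p_t$ is bounded. Since $\bar f_t(y_t)\ge\varphi(y_t-\mu_{1t})/2$, the process is admissible. Moreover $D(A)$ equals a finite constant minus $S(A)=E_\nu\log q_A$.

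*Step 3: good scores require a jump across every line.* Let $g_j$ be the cdf of the uniform law on the interval with endpoints $c_j\pm(1+\eta)s_j\delta$, and put
$$A^\delta(u)=(1-\kappa)\sum_j\pi_j\,g_j(\omega_j\cdot u)+\kappa u_1 .$$
By (S5), $A^\delta$ is a $d_\lambda$-limit of elements of $\mathcal C_1$, so it lies in the support of $\Pi_1$.

Under $\nu_1$, the vector of the experts' PITs is $U^\delta=\Phi(\zeta+\delta V\mathbf 1)$. By (S6) and compactness, for small $\delta$,
$$q_{A^\delta}\ge\frac{(1-\kappa)\pi_k}{2(1+\eta)\delta}\qquad\nu_1\text{-almost surely.}$$
Under $\nu_2$ we use $q_{A^\delta}\ge\kappa\varphi(y-\mu_1)$. Since $\kappa\nu_2\le\nu$ and $y-\mu_1$ is standard normal under $\nu$, the Cauchy–Schwarz inequality gives $\kappa E_{\nu_2}|\log\varphi(y-\mu_1)|\le C\sqrt\eta$. Hence
$$S(A^\delta)\ge(1-\kappa)\,E\log\frac{\pi_k}{2\delta}-C\sqrt\eta .$$

Now let $A\in\mathcal M$ be arbitrary, and put
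$$J_\delta(A)=A(\Phi(\zeta+\delta\mathbf 1))-A(\Phi(\zeta-\delta\mathbf 1)).$$
Under $\nu_1$, $q_A$ is the derivative of the monotone function $z\mapsto A(\Phi(\zeta+z\mathbf 1))$ at $z=\delta V$. Jensen's inequality in $V$ gives $E_{\nu_1}\log q_A\le E\log(J_\delta(A)/2\delta)$. By (S7),
$$E_{\nu_2}\log q_A\le\log(\eta^{-2}E_\Gamma q_A)\le\log\eta^{-2}.$$
Combining these bounds,
$$D(A)\le D(A^\delta)\quad\Longrightarrow\quad E\log\frac{J_\delta(A)}{\pi_k}\ge-C\sqrt\eta .\tag{S8}$$

*Step 4: the jumps determine the PIT.* For a probability measure $H$ on $\Theta$, put
$$A_H(u)=H\{(\omega,c):c\le\omega\cdot u\}.$$
The map $H\mapsto A_H$ is continuous from the weak topology to $\mathcal M$, because $H\{c=\omega\cdot u\}=0$ for almost every $u$. So its image $\mathcal R$ is compact and convex, and it contains every formula (2). Let
$$\mathcal V_\delta=\{A\in\mathcal R:D(A)\le D(A^\delta)\},$$
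and let $\Lambda_\delta(A)$ be the law of $A(U_0)$ under $\nu$. We claim that
$$\limsup_{\delta\to0}\ \sup_{A\in\mathcal V_\delta}W_1\big(\Lambda_\delta(A),\Lambda\big)\le C\eta^{1/4}.\tag{S9}$$

It suffices to consider $A_{H_\delta}\in\mathcal V_\delta$ along a sequence $\delta\to0$ for which $H_\delta$ converges weakly to some $H$. By the portmanteau theorem, almost surely
$$\limsup_{\delta\to0}J_\delta(A_{H_\delta})\le H\{c=\omega\cdot W\}=H\{\theta_k\}.$$
The equality follows from Fubini's theorem, since every line other than the $k$th meets the $k$th segment in at most one point. As $J_\delta\le1$, (S8) and the reverse Fatou lemma give
$$\sum_j\pi_j\log\frac{\pi_j}{H\{\theta_j\}}\le C\sqrt\eta .$$
By Pinsker's inequality, $H$ is within $C\eta^{1/4}$ of $\sum_j\pi_j\delta_{\theta_j}$ in total variation.

All limit points of $A_{H_\delta}(U^\delta)$ lie between $H\{c<\omega\cdot W\}$ and $H\{c\le\omega\cdot W\}$. Almost surely, both numbers are within $C\eta^{1/4}+\pi_k$ of $R$. Now (S9) follows from Lemma S4, since $\pi_k\le\eta$ and $\nu_2$ has weight $7\eta$ in $\nu$.

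*Step 5: the posterior predictive.* Choose $\eta$ and then $\delta$ so that the supremum in (S9) is less than $\varepsilon$. By Lemmas S1(ii) and S3(ii), $\operatorname{dist}(\hat A_t,\mathcal V_\delta)\to0$ almost surely. By (S1), the map $A\mapsto\Lambda_\delta(A)$ is continuous on the compact space $\mathcal M$. Hence, almost surely,
$$W_1(\Lambda_\delta(\hat A_t),\Lambda)\le\varepsilon\quad\text{for all large }t.$$

The process is i.i.d., so $\Lambda_\delta(\hat A_t)$ is the conditional law of $Z_t$ given the data up to time $t-1$. Apply the strong law for bounded martingale differences to $1\{Z_t\le z\}$ for each $z$, and integrate over $z\in[0,1]$. This gives
$$W_1\Big(\frac1T\sum_{t\le T}\delta_{Z_t},\ \frac1T\sum_{t\le T}\Lambda_\delta(\hat A_t)\Big)\to0\qquad\text{almost surely.}$$
The convexity of $W_1(\cdot,\Lambda)$ completes the proof. ∎
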